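# Sharp Horizon Exponents for Offline Policy Evaluation via Mixed Bellman Residuals and Kernel Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax methods for off-policy evaluation are usually made tractable by drawing the critic from a kernel space. Recent work refines them by mixing Bellman residuals of several lengths and by adapting the kernel to the behavior dynamics. We determine the sample complexity of this entire family, up to logarithmic factors in the exponent. Suppose that the value function is linear in known features, the data cover every target transition, and all problem parameters are polynomial in the effective horizon $H$. With residuals of at most $T$ steps, the best kernel and mixture require $\exp\{\widetilde\Theta(\sqrt{H/T}+H^{1/3})\}$ samples. Multi-step residuals therefore lower the horizon exponent from $1/2$ to $1/3$, and no further. The lower bound holds in finite samples for every kernel and every regularizer. It also covers critics built from behavior-policy predictions and two-stage methods whose first stage is a linear smoother. In contrast, a critic that predicts next features under the target policy, with repeated projection onto an estimable convex set, needs only polynomially many one-step samples.

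## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data collected by another policy. Importance sampling does this without a model, but its variance can grow exponentially with the horizon (Precup et al., 2000). Value-based methods aim to avoid this cost by solving the Bellman equation within a function class.

The squared Bellman residual cannot be estimated without bias from single transitions (Baird, 1995). Minimax methods therefore test the residual against a class of critics. When the critics form a ball in a reproducing kernel Hilbert space, the inner maximization is explicit and gives a quadratic loss (Feng et al., 2019; Uehara et al., 2020). Kernel and sieve instrumental-variable estimators are built in a similar way (Singh et al., 2019; Dikkala et al., 2020; Chen and Qi, 2022). Bounds on value error then depend on a richness or conditioning constant of the critic class. Such constants also appear in recent analyses of linear OPE and of unweighted model selection (Amortila et al., 2026; van der Laan et al., 2026).

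Biswas, Li and Zhu (2026) proposed Mixed-AC, which modifies the kernel loss in two ways. It mixes one-step and two-step residuals, and it builds the kernel from future features predicted under the behavior policy. They bound the excess objective, and leave open both an end-to-end bound on value error and the effect of longer mixtures. Their construction raises a general question. Can some choice of kernel and mixture make the method efficient on problems that are statistically easy?

Existing lower bounds do not answer this question. Those of Wang et al. (2021), Foster et al. (2022) and Jia et al. (2024) use weak coverage conditions, under which every algorithm fails. Under the stronger coverage condition of Munos (2003), Xie and Jiang (2021) showed that realizability suffices for polynomial sample complexity, using a tournament over candidate functions. Perdomo et al. (2023) characterized the failure of estimators based on first and second feature moments, which corresponds to a linear kernel. Kim et al. (2025) separated learned and fixed features in instrumental-variable regression. Their gap is between polynomial rates, for a nonparametric target function.

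In this paper, we answer the question for a known linear value class under strong coverage. Our main result is a stretched-exponential lower bound that applies to all kernels, mixtures and regularizers. We match it with a polynomial kernel and a residual of suitably chosen length, which gives the trade-off between residual length and sample size. We complete the separation with a critic that uses predicted future features, as Mixed-AC does, and has polynomial sample complexity even when its predictions are inaccurate.

## 2 Background and Notation

Consider a Markov decision process with discount factor $\gamma=1-1/H$. Given a state and an action, the reward and the next state may have any joint law. Let $\pi$ be the target policy, $P_\pi$ its state transition kernel, $\mathcal T_\pi$ its Bellman operator and $V^\pi$ its value function. The behavior policy $\pi_b$ is known.

The data are $n$ independent tuples of $T$ transitions,
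$$
O_i=(S_{i,0},A_{i,0},R_{i,0},\dots,R_{i,T-1},S_{i,T}),\qquad S_{i,0}\sim\mu_b,
$$
generated under $\pi_b$. The case $T=2$ is the sampling model analyzed by Biswas et al. (2026). Write
$$
\rho_{i,t}=\frac{\pi(A_{i,t}\mid S_{i,t})}{\pi_b(A_{i,t}\mid S_{i,t})},\qquad W_{i,j}=\prod_{t<j}\rho_{i,t},\qquad W_{i,0}=1 .
$$
The value class is $V_\theta=\theta^\top\phi$ for a known feature map $\phi:\mathcal S\to\mathbb R^d$. We write $\|\cdot\|_{\mu_b}$ for the $L^2(\mu_b)$ norm and $\Sigma=\mathbb E_{\mu_b}[\phi\phi^\top]$. The symbol $\lesssim$ hides universal constants.

**Assumption 1 (Boundedness).** We have $\|\phi(s)\|_2\le B$, $\Sigma\succeq I$, $\rho_{i,t}\le\bar\rho$ and $\mathbb E[R^2\mid s,a]\le R_{\max}^2$.

**Assumption 2 (Realizability).** There is $\theta^*\in\mathbb R^d$ with $V^\pi=V_{\theta^*}$.

**Assumption 3 (One-step coverage).** For every state $s$, $P_\pi(\cdot\mid s)\le C\mu_b$.

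Let $\mathcal M(H,a)$ be the class of problems satisfying these assumptions with $B,\bar\rho,R_{\max},C\le H^a$. Since $d\le B^2$, the dimension is also polynomial in $H$. Our results are stated in terms of
$$
\Lambda=\sqrt{H/T}+H^{1/3}.
$$

## 3 Methodology

We first define the family of estimators and determine its sample complexity. Section 3.3 then gives an efficient critic outside this family.

### 3.1 Mixed Residuals and Kernel Critics

The $j$-step residual $\delta_V^{(j)}=\mathcal T_\pi^jV-V$ has the conditionally unbiased estimate
$$
\widehat\delta_V^{(j)}(O_i)=\sum_{r<j}\gamma^rW_{i,r+1}R_{i,r}+\gamma^jW_{i,j}V(S_{i,j})-V(S_{i,0}).
$$
For weights $\alpha\in\mathbb R^T$, let $\delta_V^\alpha=\sum_j\alpha_j\delta_V^{(j)}$, and let $r_\alpha(V)\in\mathbb R^n$ be the vector of its empirical versions. A kernel critic with Gram matrix $\mathbf K$ leads to the objective
$$
r_\alpha(V_\theta)^\top\mathbf K\,r_\alpha(V_\theta)+\Omega(\theta),\tag{3.1}
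$$
where $\Omega$ is a regularizer. Apart from an additive constant, (3.1) depends on the rewards only through bilinear forms in rewards and features. We take this property as the definition of the family.

**Definition 3.1 (Kernel-critic estimator).** The *design* $\mathcal G$ consists of the initial states $S_{i,0}$, the ratios $\rho_{i,t}$, the feature map, the law of the state sequence under $\pi_b$, and any independent randomness. For $0\le r<T$, $0\le j\le T$ and $1\le l\le d$, let $\mathbf K^{r,j,l}$ be an $n\times n$ matrix determined by $\mathcal G$, and put
$$
U_{r,j,l}=\sum_{i,i'}\mathbf K^{r,j,l}_{ii'}\;W_{i,r+1}R_{i,r}\;W_{i',j}\,\phi_l(S_{i',j}).\tag{3.2}
$$
A *kernel-critic estimator* is any measurable function of $\mathcal G$, all observed states and actions, and the statistics (3.2).

The matrices need not be bounded, symmetric or of low rank. The definition covers the following methods.

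- **Kernel Bellman losses.** Every minimizer of (3.1) is covered, with any mixture and any penalty. Median-heuristic bandwidths, whitening, U-statistic versions and self-normalized ratios are all functions of the design.
- **Mixed-AC.** Its predictors are trained on independent behavior state sequences, which can be simulated from $\mathcal G$. They may be fitted by any learner, or replaced by the exact behavior conditional means.
- **Linear first stages.** Suppose that the critic contains predictions of $W_j\phi(S_j)$ obtained by a linear smoother, such as kernel ridge, sieve, nearest-neighbor or random-feature regression. Its reward moments have the form (3.2). Least-squares temporal difference learning and linear fitted evaluation are also covered.

### 3.2 Sample Complexity of Kernel Critics

Our main result is a finite-sample lower bound for the whole family.

**Theorem 3.1 (Lower Bound).** *There is a universal constant $c>0$ with the following property. For every $a'\ge1$ there exist $a$ and $H_0$ such that, for all $H\ge H_0$ and $T\ge1$, there is a prior on $\mathcal M(H,a)$ under which every kernel-critic estimator with $n\le e^{c\Lambda}$ satisfies*
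$$
\mathbb P\big(\|\widehat V-V^\pi\|_{\mu_b}\le1/4\big)\le4H^{-a'}.
$$

The prior does not depend on the estimator, so the bound also applies to tuning. Given $H^{a'-1}$ candidate estimators, all of them fail with probability at least $1-4/H$. Choosing the kernel, the penalty or $\alpha$ from a polynomial grid therefore does not help, even if the choice uses the true value error.

The hard problems have reward noise of order $\operatorname{poly}(H)$. After rescaling, the theorem says that inverse-polynomial accuracy is out of reach at unit noise. The environments are described in Section 4, and the proof is in Appendix A.

The next result shows that $\Lambda$ is the correct exponent.

**Theorem 3.2 (Matching Upper Bound).** *For every $a$ there exist $c_a$ and $H_0$ such that the following holds for $H\ge H_0$. Let $k=\min\{T,\lceil H^{1/3}\rceil\}$. There is a polynomial kernel in $\phi$, of degree at most $c_a\Lambda\log H$, for which the unpenalized minimizer of (3.1) with the $k$-step residual satisfies*
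$$
\mathbb P\big(\|\widehat V-V^\pi\|_{\mu_b}\le\varepsilon\big)\ge0.9
$$
*on every problem in $\mathcal M(H,a)$, whenever $0<\varepsilon\le1$ and $n\ge\varepsilon^{-2}\exp(c_a\Lambda\log^2H)$.*

Theorem 3.2 is an end-to-end bound on value error with no richness assumption on the critic. Its proof is in Appendix B.

Let $n^*$ be the smallest sample size at which some kernel-critic estimator has error at most $1/4$ with probability $0.9$ throughout $\mathcal M(H,a)$. For every sufficiently large fixed $a$ and all large $H$, the two theorems give
$$
c\big(\sqrt{H/T}+H^{1/3}\big)\le\log n^*\le c_a'\big(\sqrt{H/T}+H^{1/3}\big)\log^2H .
$$
The exponent reflects two competing costs. A $k$-step residual has contraction gap $1-\gamma^k\approx k/H$, and a kernel needs degree about $\sqrt{H/k}$ to detect a gap of this size. The importance weights cost $\bar\rho^{\,O(k)}$. The two costs balance at $k\approx H^{1/3}$.

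### 3.3 A Projected Predictive Critic

Let $Y=\rho_0\phi(S_1)$ and $m^\pi(s)=\mathbb E[Y\mid S_0=s]$. Up to variance weighting, the optimal critic is $\phi-\gamma m^\pi$ (Chamberlain, 1987). Our assumptions do not make $m^\pi$ learnable. They do restrict its range, since Assumption 3 gives
$$
m^\pi(s)\in\mathcal K=\big\{\mathbb E_{\mu_b}[w\phi]:0\le w\le C,\ \mathbb E_{\mu_b}w=1\big\}.
$$
This convex set is a zonoid trimmed region (Koshevoy and Mosler, 1997). Let $\widehat{\mathcal K}$ be the same set with $\mu_b$ replaced by the empirical law of $n_0$ initial states.

Set $\tau=(32\sqrt d\,CH^2)^{-1}$. Start from any fixed predictor and project it onto $\widehat{\mathcal K}$ to obtain $\widehat m_0$. At round $t$, put $z_t=\phi-\gamma\widehat m_t$ and compute, on a fresh batch,
$$
\widehat G_t=\frac1{n_0}\sum_{i=1}^{n_0}\{Y_i-\widehat m_t(S_{i,0})\}\,z_t(S_{i,0})^\top .
$$
If $\|\widehat G_t\|_F\le\tau$, stop and set $z=z_t$. Otherwise update
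$$
\widehat m_{t+1}(s)=\operatorname{Proj}_{\widehat{\mathcal K}}\big\{\widehat m_t(s)+\widehat G_tz_t(s)/(4B^2)\big\}.
$$
Each projection is a convex quadratic program. The iteration is a boosting scheme of the kind used for multicalibration (Hébert-Johnson et al., 2018). Finally, solve $\sum_iz(S_{i,0})\widehat\delta^{(1)}_{V_\theta}(O_i)=0$ on an independent fitting sample of size $n$.

**Proposition 3.1 (Polynomial Sample Complexity).** *Suppose Assumptions 1–3 hold and $n\ge n_0\ge\operatorname{poly}(B,C,\bar\rho,H)\log(2/\delta)$, for a universal polynomial. On an event $\mathcal E$ of probability at least $1-\delta$, the procedure makes at most $32B^4/\tau^2$ updates, and*
$$
\mathbb E\big[\|\widehat V-V^\pi\|_{\mu_b}^2\,\mathbf 1_{\mathcal E}\big]\le\frac{18\,\sigma_*^2\,(d+CH^2)}{n},
$$
*where $\sigma_*^2=\sup_s\operatorname{Var}(\widehat\delta^{(1)}_{V^\pi}\mid S_0=s)\le\bar\rho H^2R_{\max}^2$.*

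Polynomial sample complexity under this type of coverage goes back to Xie and Jiang (2021). Proposition 3.1 shows that a $d$-dimensional critic based on predicted future features attains it. The critic is trained with target-policy weights, and it depends nonlinearly on the regression responses. By Theorem 3.1, neither behavior-policy training nor linear smoothing can achieve the same guarantee.

## 4 Hard Environments

**Idea.** Discounting forces the mean reward to be positive where a positive value function is maximal. We place the maximum on a hidden slice of a product space, with neighboring slices of almost the same value. The reward can then change sign between slices and behave like a parity on a hidden set of coordinates. A delay of $k$ layers hides this pattern from residuals of up to $k$ steps.

The hidden coordinates follow the pattern matrices of Sherstov (2011), and parities are a standard obstacle for kernel methods (Daniely and Malach, 2020). Jia et al. (2024) also lengthen a process to neutralize trajectory data. The difficulty here is to combine these devices with exact linear realizability and strong coverage, and to control an unregularized estimator in finite samples.

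**States.** Let $k=\min\{T,\lceil H^{1/3}\rceil\}$, and let $p$ be the largest multiple of $4$ with $81kp^2\le H$. For large $H$ we have $p\ge\Lambda/30$. Put
$$
d=1+p(2p+1),\quad\eta=1/H,\quad\beta=\gamma(1-2\eta),\quad\Delta=1-\beta^k,\quad\sigma_0=\gamma\eta\beta^{k-1}/4 .
$$
A state is $s=(t,\omega,x,e)$. It has a layer $t\in\{1,\dots,k\}$, a sign $\omega\in\{\pm1\}$, a vector $x=(x_{v,0},x_{v,1})_{v\le p}\in\{\pm1,\pm3\}^{2p}$, and a perturbation $e\in[-1,1]^d$. The law $\mu_b$ is uniform.

Let $\chi(x)\in\mathbb R^d$ list the constant $1$ and all monomials of degree two in $x$. The features are
$$
\phi(s)=\omega\beta^{k-t}\chi(x)+\sigma_0e .
$$

For a hidden vector $u\in\{0,1\}^p$, define
$$
N=N_u(s)=\tfrac12\sum_{v=1}^px_{v,u_v}\in\mathbb Z,\qquad\zeta=\zeta_u(s)=N\bmod4,\qquad F(N)=1-\frac{N^2}{9p^2}.
$$
Let $|\zeta|\in\{0,1,2\}$ be the distance from $N$ to $4\mathbb Z$. Set $\psi(\zeta)=3,-2,1$ for $|\zeta|=0,1,2$, respectively. Then
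$$
\sum_{\zeta\in\mathbb Z_4}\psi(\zeta)=\sum_{\zeta\in\mathbb Z_4}\psi(\zeta)|\zeta|^2=0.\tag{4.1}
$$
Expanding the square gives $F(N)=\theta_u^\top\chi(x)$, where $\|\theta_u\|_1\le2$. Each entry of $\theta_u$ is a polynomial of degree at most two in $u$.

**Transitions.** For $h\in\{0,1,2\}$, define a law $\nu_{u,h}$ for $x$ as follows. The unselected coordinates $x_{v,1-u_v}$ are independent and uniform. Independently, the selected coordinates are a uniformly random arrangement of $p/4$ copies each of $3$ and $-3$, together with $p/4+h$ copies of $1$ and $p/4-h$ copies of $-1$. Under this law, $N=h$.

There are two actions, and the target policy always takes action $1$. This action selects one of the following branches. The next perturbation is always fresh and uniform.

| Branch | Probability | Next layer | Next sign | Next $x$ |
|---|---|---|---|---|
| Advance, $t<k$ | $(1-2\eta)\dfrac{F(N)}{F(\lvert\zeta\rvert)}$ | $t+1$ | $\omega$ | $\nu_{u,\lvert\zeta\rvert}$ |
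| Advance, $t=k$ | $(1-2\eta)F(N)\dfrac{1-\Delta\psi(\zeta)}{1-\Delta}$ | $1$ | $\omega$ | $\nu_{u,0}$ |
| Tilt | $\eta$ | $1$ | random, mean $\theta_u^\top e/4$ | $\nu_{u,0}$ |
| Pay, $t=k$ only | $\eta$ | $1$ | uniform | $\nu_{u,0}$ |
| Reset | remainder | $1$ | uniform | $\nu_{u,0}$ |

The *payment* is $y=H\Delta\,\omega F(N)\psi(\zeta)$ on the Pay branch and $y=0$ otherwise. The reward is $\lambda y+\sigma\xi$, where $\xi$ is an independent standard normal variable.

Action $0$ has zero reward and transition kernel $\{\mu_b-\eta P_\pi(\cdot\mid s)\}/(1-\eta)$. The behavior policy takes action $1$ with probability $\eta$ at every state. The behavior state sequence is therefore i.i.d. with law $\mu_b$, whatever $u$ is.

Under the prior, $u$ is uniform and $\lambda$ is independently uniform on $\{1,\dots,M\}$. The numbers $M$ and $\sigma$ are polynomial in $H$ and are fixed in Appendix A.5.

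**Population behavior.** The obstruction is already present in the population loss, which does not involve the reward noise.

**Proposition 4.1 (Flat Kernel Loss).** *Let $H$ be large, $\lambda=1$, and $\alpha$ a convex mixture of lengths at most $k$. Let $K$ be any kernel with $|K|\le1$ that does not depend on $u$. For independent $S,\widetilde S\sim\mu_b$, the loss of $V=0$ satisfies*
$$
\mathbb E_u\,\mathbb E\big[\delta_0^\alpha(S)K(S,\widetilde S)\delta_0^\alpha(\widetilde S)\big]\le8^4e^{-p/32},
$$
*although $\|V^\pi\|_{\mu_b}>1/2$ for every $u$.*

**Comparison.** The sample complexities on $\mathcal M(H,a)$ are as follows.

| Critic | At most two steps | Any number of steps |
|---|---|---|
| Best kernel critic (Definition 3.1) | $\exp\widetilde\Theta(H^{1/2})$ | $\exp\widetilde\Theta(H^{1/3})$ |
| Projected predictive critic | $\operatorname{poly}(H)$ | $\operatorname{poly}(H)$ |

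## 5 Conclusion

We determined the horizon exponent of kernel minimax policy evaluation for every residual length. Long residuals give kernel critics a superpolynomial gain, even with a correctly specified value class. They still cannot replace a critic learned nonlinearly from target-weighted transitions.

The bounds differ by a factor $\log^2H$ in the exponent. The finite-sample lower bound also assumes independent tuples. Proposition 4.1 applies equally to overlapping windows of a stationary trajectory, but extending Theorem 3.1 to that sampling scheme remains open.

## Appendix A. Proof of Theorem 3.1

Throughout, $H$ is sufficiently large. The statistics (3.2) reveal only a projection of the reward vector. We show that the projected payment vector has polynomially bounded norm for all $n\le e^{c\Lambda}$. Gaussian reward noise then hides $\lambda$.

### A.1 Validity of the environments

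We have $F(N)\in[3/4,1]$ and $\Delta\le3k/H\le1/(27p^2)$. In particular, $|y|\le9k$.

Since $|N|\ge|\zeta|$, the Advance probability is at most $1-2\eta$ when $t<k$. For $t=k$, the same bound follows from
$$
0\le F(N)\{1-\Delta\psi(\zeta)\}\le1-\Delta .
$$
This is immediate when $\psi\ge1$. When $\psi=-2$, the integer $N$ is odd, so $F(N)\le1-3\Delta$, and $(1-3\Delta)(1+2\Delta)\le1-\Delta$. Thus the branch probabilities are valid.

Put
$$
V_u(s)=\theta_u^\top\phi(s)=\omega\beta^{k-t}F(N)+\sigma_0\theta_u^\top e .
$$
In $\gamma P_\pi V_u(s)$, the Tilt branch contributes $\sigma_0\theta_u^\top e$, and Pay and Reset contribute zero. Advance contributes $\omega\beta^{k-t}F(N)$ if $t<k$, and $\omega F(N)\{1-\Delta\psi(\zeta)\}$ if $t=k$. The mean payment is $\mathbf 1\{t=k\}\Delta\omega F(N)\psi(\zeta)$. These terms sum to $V_u(s)$. Therefore
$$
V^\pi=\lambda V_u,\qquad\|V_u\|_{\mu_b}\ge\tfrac34\beta^{k-1}>\tfrac12 .\tag{A.1}
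$$

By Stirling's formula, $\nu_{u,h}$ has density $\lesssim p^{3/2}$ with respect to the uniform law. Hence $P_\pi(\cdot\mid s)$ has density $\lesssim kp^{3/2}$ with respect to $\mu_b$, and this density is at most $H$ for large $H$. Assumption 3 holds with $C=H$, the kernel of action $0$ is nonnegative, and $\bar\rho=H$.

Finally, $|\phi_l|\le10$, $\Sigma\succeq\sigma_0^2I/3$ and $\sigma_0\ge1/(8H)$. Multiplying $\phi$ by $\sqrt3/\sigma_0$ gives Assumption 1 with polynomial $B$. This rescaling does not change the family of estimators, so we continue with the unscaled features.

### A.2 Generic designs

The initial states and the actions are independent of $(u,\lambda)$. The features and the behavior state law are common to all environments. Thus $\mathcal G$ is independent of $(u,\lambda)$.

**Lemma A.1.** *Outside an event of probability at most $(4n)^4e^{-p/32}$, the initial states have the following property. Let $I$ be a set of at most four indices. Let $G(u,(\zeta_i)_{i\in I})$ be a polynomial of degree at most $120$ in $u$ for each fixed $(\zeta_i)\in\mathbb Z_4^I$. Then*
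$$
\mathbb E_u\,G\big(u,(\zeta_u(S_{i,0}))_{i\in I}\big)=\mathbb E\,G\big(u,(\zeta_i^*)_{i\in I}\big),
$$
*where the $\zeta_i^*$ are independent, uniform on $\mathbb Z_4$, and independent of $u$.*

*Proof.* Write $x^i$ for the $x$-component of $S_{i,0}$. Fix $I$ and a nonzero $g\in\mathbb Z_4^I$. Call a block $v$ *active* if
$$
\sum_{i\in I}g_i\,(x^i_{v,1}-x^i_{v,0})/2\equiv2\pmod4 .
$$
The half-differences are independent and uniform modulo $4$. The sum is therefore uniform on a nontrivial subgroup of $\mathbb Z_4$, and every such subgroup contains $2$. So the blocks are independently active with probability at least $1/4$.

By Hoeffding's inequality, more than $120$ blocks are active except with probability $e^{-p/32}$. Take a union bound over the at most $(4n)^4$ pairs $(I,g)$.

Now expand $G$ in the characters of $\mathbb Z_4^I$. Flipping $u_v$ in an active block changes the sign of
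$$
\exp\Big\{\tfrac{\pi\sqrt{-1}}2\sum_{i\in I}g_i\zeta_u(S_{i,0})\Big\}.
$$
Every monomial of degree at most $120$ omits some active block. Its product with this character therefore has mean zero over $u$. Only the trivial character remains, which proves the identity. ∎

Let $L_i$ be the number of initial consecutive actions equal to $1$ in tuple $i$. Then $W_{i,j}=H^j\mathbf 1\{L_i\ge j\}$. Call the design *generic* if Lemma A.1 applies and $L_i\le k$ for all $i$. A design fails to be generic with probability at most
$$
(4n)^4e^{-p/32}+nH^{-k-1}\mathbf 1\{T>k\}.\tag{A.2}
$$
Recall that $p\ge\Lambda/30$, and note that $k\ge\Lambda/2$ when $T>k$. For a small universal $c$ and $n\le e^{c\Lambda}$, (A.2) is therefore at most $e^{-c\Lambda}$.

The behavior policy does not depend on the state. Hence, given $\mathcal G$ and $u$, the tuples are independent, and the first $L_i$ transitions of tuple $i$ follow the target policy. We call these transitions its *target run*.

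### A.3 Moments along a target run

**Lemma A.2.** *Fix an initial state $s=(t,\omega,x,e)$ and follow the target policy. Let $y$ be the payment at time $r$, where $0\le r<k$. Let $X=\phi_l(S_j)$, where $1\le j\le k$. For $g,g'\in\{0,1,2\}$, there is a function $Q_{g,g'}$ such that*
$$
\mathbb E[y^gX^{g'}\mid u,S_0=s]=Q_{g,g'}(u,\zeta_u(s)),
$$
*and each $Q_{g,g'}(\cdot,\zeta)$ is a polynomial of degree at most $10$. These functions can be chosen so that $Q_{0,0}=1$, $|Q_{0,1}|\le50$ and, for every $u$,*
$$
\sum_{\zeta\in\mathbb Z_4}Q_{1,0}(u,\zeta)=\sum_{\zeta\in\mathbb Z_4}Q_{1,1}(u,\zeta)=0.\tag{A.3}
$$

*Proof.* Sum over the sequence of branches, treating the initial residue $\zeta$ as a free variable. The first branch probability is affine in $F(N_u(s))$, so it has degree at most two in $u$. At later states, $N\in\{0,1,2\}$ is determined by $\zeta$ and the earlier branches. Later branch probabilities therefore do not involve $u$.

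Given the branches, $y$ is a constant or a constant multiple of $F(N_u(s))$. So $y^g$ has degree at most four.

Given the branches, the sign, the vector $x$ and the perturbation of $S_j$ are independent. The sign has mean $\omega$, $0$ or $\theta_u^\top e/4$. The joint law of any two coordinates of $x$ depends on at most two bits of $u$. Thus the conditional mean of $X^{g'}$ has degree at most four, and the total degree is at most $10$.

For every value of the free variable $\zeta$, the absolute values of the first-step weights sum to at most $5$. Since $|X|\le10$, this gives $|Q_{0,1}|\le50$.

It remains to construct $Q_{1,0}$ and $Q_{1,1}$ satisfying (A.3). After a transition into layer $1$, the process cannot occupy layer $k$ before time $k$. Hence $y\ne0$ only if $t=k-r$, the first $r$ branches are Advance, and the next branch is Pay. Call this branch event $\mathcal A$. The payment is constant on $\mathcal A$, and multiplying the branch probabilities gives
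$$
\mathbb E[y\mid u,s]=\mathbf 1\{t=k-r\}(1-2\eta)^r\Delta\,\omega F(N_u(s))\,\psi(\zeta).\tag{A.4}
$$
Take the right side as $Q_{1,0}$. If $t\ne k-r$, take $Q_{1,1}=0$. Otherwise,
$$
\mathbb E[yX\mid u,s]=\mathbb E[y\mid u,s]\;\mathbb E[X\mid u,s,\mathcal A].
$$

If $j>r$, the last factor is zero. Indeed, the state after Pay has a law invariant under $(\omega,e)\mapsto(-\omega,-e)$. The target dynamics preserve this symmetry, and $\phi$ is odd under it.

If $j\le r$, the last factor is $\omega\beta^{k-t-j}\,\mathbb E_{\nu_{u,|\zeta|}}\chi_l$. Under $\nu_{u,h}$, every squared coordinate has mean $5$. A product of two distinct selected coordinates has mean $(4h^2-5p)/\{p(p-1)\}$. Every other product has mean zero. So this factor is affine in $|\zeta|^2$, with coefficients of degree at most two in $u$.

In both cases, (A.3) follows from (4.1). ∎

### A.4 The observed projection is small

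Fix a generic design and a time $r<k$. Let $\mathbf R_r$ and $\mathbf y_r$ be the vectors of rewards and payments at time $r$, over the tuples with $L_i>r$. For $\iota=(j,l)$ with $0\le j\le k$, let $\mathbf X_\iota$ be the vector of values $\phi_l(S_{i,j})$ over the tuples with $L_i\ge j$. There are $q=(k+1)d\le H$ such indices.

After absorbing the importance weights into the matrices, the statistics at time $r$ that can be nonzero are
$$
U_{r,\iota}=\mathbf R_r^\top K_\iota\mathbf X_\iota,
$$
where each $K_\iota$ is determined by $\mathcal G$. Put $\mathcal W_r=\operatorname{span}_\iota\{K_\iota\mathbf X_\iota\}$. We write $\Pi_{\mathcal W}$ for the orthogonal projection onto a subspace $\mathcal W$.

**Lemma A.3.** *There is a universal $a_0$ such that, given any generic design and any $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$
\sum_{r<k}\|\Pi_{\mathcal W_r}\mathbf y_r\|_2\le(H/\epsilon)^{a_0}.
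$$

*Proof.* Fix $r$ and drop it from the notation. All expectations are conditional on $\mathcal G$ and include the average over $u$.

*Step 1: two moment bounds.* For an entry $X_i$ of $\mathbf X_\iota$ with $j\ge1$, put
$$
\bar X_i(u)=\tfrac14\sum_{\zeta\in\mathbb Z_4}Q_{0,1}(u,\zeta),\qquad\widetilde X_i=X_i-\bar X_i(u),
$$
where $Q_{0,1}$ is taken at the initial state $S_{i,0}$. Then $|\widetilde X_i|\le60$.

Given $u$, the mean of $y_i^g\widetilde X_i^{g'}$, for $g,g'\le2$, is a function of $(u,\zeta_u(S_{i,0}))$ of degree at most $30$ in its first argument. For each of the three factors $y_i$, $\widetilde X_i$ and $y_i\widetilde X_i$, this function averages to zero over its second argument, by (A.3) and the definition of $\bar X_i$. Call these factors *centered*.

Consider a product of such terms over at most four distinct tuples. Conditional independence and Lemma A.1 show that it has mean zero if some tuple contributes a centered factor. In particular, $\mathbb E[y_iy_{i'}]=0$ for $i\ne i'$. For every subspace $\mathcal F$ determined by $\mathcal G$, it follows that
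$$
\mathbb E\|\Pi_{\mathcal F}\mathbf y\|_2^2\lesssim k^2\dim\mathcal F.\tag{A.5}
$$

Next, $\mathbb E[y_{i_1}\widetilde X_{i_2}y_{i_3}\widetilde X_{i_4}]=0$ unless $(i_1,i_2)=(i_3,i_4)$. If $i_1\ne i_3$, one of these two tuples contributes $y$ or $y\widetilde X$. If $i_1=i_3$ and $i_2\ne i_4$, some tuple contributes $\widetilde X$ alone. For every matrix $E$ determined by $\mathcal G$, we obtain
$$
\mathbb E(\mathbf y^\top E\widetilde{\mathbf X}_\iota)^2\lesssim k^2\|E\|_F^2.\tag{A.6}
$$

*Step 2: removing two fixed subspaces.* Let $\mathcal F$ be spanned by the vectors $K_\iota\mathbf X_\iota$ with $j=0$, and by the vectors $K_\iota\bar{\mathbf X}_\iota(u)$ with $j\ge1$ and $u\in\{0,1\}^p$. This space is determined by $\mathcal G$. Since $\bar{\mathbf X}_\iota$ has degree at most $10$, we have $\dim\mathcal F\le q(p+1)^{10}$.

From now on, $\iota$ ranges over indices with $j\ge1$. Put
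$$
J_\iota=(I-\Pi_{\mathcal F})K_\iota,\qquad w_\iota=J_\iota\mathbf X_\iota=J_\iota\widetilde{\mathbf X}_\iota .
$$
Then $\mathcal W\subseteq\mathcal F\oplus\operatorname{span}\{w_\iota\}$, and this sum is orthogonal.

Let $\tau_\iota$ be the Frobenius distance from $J_\iota$ to the matrices of rank at most $q$, and choose a best such approximation. Let $\mathcal F'$ be the sum of the ranges of these approximations. It is determined by $\mathcal G$ and has dimension at most $q^2$. The matrices $E_\iota=(I-\Pi_{\mathcal F'})J_\iota$ satisfy $\|E_\iota\|_F\le\tau_\iota$.

Let $D_\iota$ be the distance from $w_\iota$ to the span of the other $w_{\iota'}$. If $w=\sum_\iota c_\iota w_\iota$, then $|c_\iota|D_\iota\le\|w\|_2$ and
$$
\mathbf y^\top w=\mathbf y^\top\Pi_{\mathcal F'}w+\sum_\iota c_\iota\,\mathbf y^\top E_\iota\widetilde{\mathbf X}_\iota .
$$
Taking the supremum over unit vectors $w$ gives
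$$
\|\Pi_{\mathcal W}\mathbf y\|_2\le\|\Pi_{\mathcal F}\mathbf y\|_2+\|\Pi_{\mathcal F'}\mathbf y\|_2+\sum_{\iota:\,\tau_\iota>0}\frac{|\mathbf y^\top E_\iota\widetilde{\mathbf X}_\iota|}{D_\iota}.\tag{A.7}
$$

*Step 3: the denominators.* We use a distance-to-span argument from smoothed analysis (Sankar et al., 2006). Fix $\iota=(j,l)$ with $\tau_\iota>0$. Condition on $u$ and on all branches and states in the target runs, except for the $l$th perturbation coordinates at time $j$. This fixes every other $w_{\iota'}$.

The remaining coordinates are independent across tuples. Each is uniform on $[-1,1]$, unless the next transition belongs to the run and uses Tilt. In that case its density is proportional to $1\pm\theta_u^\top e/4$, an affine function with values in $[1/2,3/2]$. In both cases the density is log-concave and at most $3/2$, so the variance is at least $1/27$.

Let $\Pi$ project onto the span of the other $w_{\iota'}$. Then $D_\iota^2=\|(I-\Pi)J_\iota\mathbf X_\iota\|_2^2$ is a quadratic polynomial in the remaining coordinates. Its conditional mean is at least
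$$
\frac{\sigma_0^2}{27}\|(I-\Pi)J_\iota\|_F^2\ge\frac{\sigma_0^2\tau_\iota^2}{27},
$$
because $\Pi J_\iota$ has rank less than $q$.

We apply the inequality of Carbery and Wright (2001, Theorem 8). For a nonzero polynomial $f$ of degree at most two, under a log-concave probability density in any dimension, it states that $\mathbb P(|f|\le\kappa^2\,\mathbb E|f|)\lesssim\kappa$. It follows that
$$
\mathbb P(D_\iota\le\kappa\sigma_0\tau_\iota)\lesssim\kappa\qquad\text{for all }\kappa>0.\tag{A.8}
$$

*Step 4: combining the bounds.* Apply Markov's inequality to (A.5) and (A.6), and use (A.8). The factors $\tau_\iota$ cancel in (A.7). Except with probability $\lesssim q\kappa$,
$$
\|\Pi_{\mathcal W}\mathbf y\|_2\lesssim k\sqrt{\frac{q(p+1)^{10}+q^2}{\kappa}}+\frac{qk}{\sigma_0\kappa^{3/2}} .
$$
Take $\kappa$ to be a small constant multiple of $\epsilon/(kq)$, and take a union bound over $r<k$. Since $k,p,q$ and $1/\sigma_0$ are at most $8H$, the lemma follows. ∎

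### A.5 Completion of the proof

Set
$$
\epsilon=H^{-a'},\qquad M=\lceil1/\epsilon\rceil,\qquad\sigma=M(H/\epsilon)^{a_0}/\epsilon .
$$
By Section A.1, the prior is supported on $\mathcal M(H,a)$ for some $a$ depending only on $a'$. With probability at least $1-2\epsilon$, the design is generic and the bound of Lemma A.3 holds.

On this event, condition on $\mathcal G$, $u$, and all states, actions and branches. These variables are jointly independent of $\lambda$. The estimator now depends on the data only through the independent Gaussian vectors
$$
\Pi_{\mathcal W_r}\mathbf R_r\sim\mathcal N\big(\lambda\Pi_{\mathcal W_r}\mathbf y_r,\ \sigma^2\Pi_{\mathcal W_r}\big),\qquad r<k.
$$
Their joint law at any $\lambda\le M$ is within total variation distance $M(H/\epsilon)^{a_0}/\sigma=\epsilon$ of their joint law at $\lambda=0$.

By (A.1), the $M$ events $\{\|\widehat V-\lambda V_u\|_{\mu_b}\le1/4\}$ are disjoint. Their probabilities under the law at $\lambda=0$ therefore sum to at most one. The conditional success probability, averaged over $\lambda$, is at most $1/M+\epsilon\le2\epsilon$. Adding the probability of the excluded event gives $4\epsilon$. ∎

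## Appendix B. Proof of Theorem 3.2

We may take $B=C=\bar\rho=R_{\max}=H^a$. For large $H$, we have $\gamma^k\ge1/2$ and $1-\gamma^k\ge\max\{1/H,\,k/(2H)\}$.

Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$. It is bounded by $1$ on $[-1,1]$, and its coefficients have absolute sum at most $3^\ell$. It also satisfies $\mathrm{Ch}_\ell(1+v)\ge\frac12(1+\sqrt{2v})^\ell$ for $v\ge0$. This growth is the usual source of square-root degree bounds (Nisan and Szegedy, 1994). We can therefore choose
$$
\ell=O_a\big(\sqrt{H/k}\,\log H\big)=O_a(\Lambda\log H)\qquad\text{with}\qquad\mathrm{Ch}_\ell(\gamma^{-k})^2\ge CH .
$$

Take the critic feature $z=((\phi/B)^{\otimes j})_{j=1}^{2\ell+1}$. Its kernel is $\sum_{j=1}^{2\ell+1}\{\phi(s)^\top\phi(\widetilde s)/B^2\}^j$. Define
$$
\mathbf M=\mathbb E_{\mu_b}\big[z\,(\phi-\gamma^kP_\pi^k\phi)^\top\big].
$$

**Population conditioning.** Fix a unit vector $\theta$ and let $f=\theta^\top\phi$. Define
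$$
v_*=\sup\{\mathbb E_{\mu_b}[w|f|]:0\le w\le C,\ \mathbb E_{\mu_b}w=1\},\qquad v_0=\gamma^kv_* .
$$
Since $\mathbb E|f|\ge\mathbb Ef^2/B\ge1/B$, we have $1/B\le v_*\le B$. Assumption 3 implies $P_\pi^k(\cdot\mid s)\le C\mu_b$, so $|\gamma^kP_\pi^kf|\le v_0$.

Consider the critic $h=f\,\mathrm{Ch}_\ell(f/v_0)^2$, and put $G(v)=v\,\mathrm{Ch}_\ell(v/v_0)^2(v-v_0)_+$ for $v\ge0$. Pointwise,
$$
h\,(f-\gamma^kP_\pi^kf)\ge|h|\,(|f|-v_0)\ge G(|f|)-v_0^2/4 .
$$
The function $G$ vanishes on $[0,v_0]$. Beyond $v_0$ it is a product of nonnegative increasing convex functions. Hence $G$ is convex.

For any admissible $w$, Jensen's inequality gives $C\,\mathbb EG(|f|)\ge\mathbb E[wG(|f|)]\ge G(\mathbb E[w|f|])$. Taking the supremum over $w$,
$$
\mathbb EG(|f|)\ge\frac{G(v_*)}{C}=\frac{v_*^2(1-\gamma^k)\,\mathrm{Ch}_\ell(\gamma^{-k})^2}{C}\ge v_*^2 .
$$
Thus $\mathbb E[h(f-\gamma^kP_\pi^kf)]\ge3/(4B^2)$.

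As a polynomial in $f/B$, the critic $h$ has absolute coefficient sum at most $B(3B/v_0)^{2\ell}\le B(6B^2)^{2\ell}$. Also $(f/B)^j=\langle\theta^{\otimes j},(\phi/B)^{\otimes j}\rangle$. So $h=\langle b,z\rangle$ for some $b$ with $\|b\|_2\le B(6B^2)^{2\ell}$. By Cauchy–Schwarz,
$$
\sigma_{\min}(\mathbf M)\ge\kappa:=\tfrac34B^{-3}(6B^2)^{-2\ell}.
$$

**Sampling error.** The estimator minimizes the norm of
$$
\widehat g(\theta)=\frac1n\sum_iz(S_{i,0})\,\widehat\delta^{(k)}_{V_\theta}(O_i)=\widehat g(\theta^*)-\widehat{\mathbf M}(\theta-\theta^*),
$$
where $\mathbb E\widehat g(\theta^*)=0$ and $\mathbb E\widehat{\mathbf M}=\mathbf M$.

We have $\|z\|_2^2\le2\ell+1$, $|V^\pi|\le HR_{\max}$, and $W_{i,j}\le\bar\rho^{\,k}$ for $j\le k$. Hence both $\mathbb E\|\widehat g(\theta^*)\|_2^2$ and $\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_F^2$ are at most $\bar\rho^{\,2k}H^{O_a(1)}/n$.

Minimality gives $\|\widehat{\mathbf M}(\widehat\theta-\theta^*)\|_2\le2\|\widehat g(\theta^*)\|_2$. On the event $\|\widehat{\mathbf M}-\mathbf M\|_F\le\kappa/2$, it follows that
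$$
\|\widehat V-V^\pi\|_{\mu_b}\le4B\,\|\widehat g(\theta^*)\|_2/\kappa .
$$
By Markov's inequality, $n\ge\varepsilon^{-2}\kappa^{-2}\bar\rho^{\,2k}H^{O_a(1)}$ suffices. Since $k\le2\Lambda$ and $\ell=O_a(\Lambda\log H)$, this proves the theorem. ∎

## Appendix C. Proof of Proposition 3.1

**Concentration.** Put $\epsilon_K=\tau/(16B)$ and $G_t=\mathbb E_{\mu_b}[(m^\pi-\widehat m_t)z_t^\top]$. Let $\mathcal E_0$ be the event that both of the following hold:

- the Hausdorff distance between $\widehat{\mathcal K}$ and $\mathcal K$ is at most $\epsilon_K$;
- $\|\widehat G_t-G_t\|_F\le\tau/8$ in every executed round $t\le32B^4/\tau^2$.

The support function of $\mathcal K$ at a unit vector $\theta$ is $\min_{|v|\le B}\{v+C\,\mathbb E(\theta^\top\phi-v)_+\}$ (Rockafellar and Uryasev, 2002), and likewise for $\widehat{\mathcal K}$. Symmetrization, contraction and McDiarmid's inequality bound the Hausdorff distance by $O(CB\sqrt{\log(4/\delta)/n_0})$ with probability $1-\delta/4$.

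Given the earlier batches, $\widehat G_t$ is an average of independent matrices of norm at most $4\bar\rho B^2$, with mean $G_t$. Entrywise Hoeffding bounds and a union bound now give $\mathbb P(\mathcal E_0)\ge1-\delta/2$ for polynomial $n_0$. We work on $\mathcal E_0$.

**Termination.** Let $\bar m=\operatorname{Proj}_{\widehat{\mathcal K}}m^\pi$ and $\bar G_t=\mathbb E_{\mu_b}[(\bar m-\widehat m_t)z_t^\top]$. Since $\|z_t\|_2\le2B$, we have $\|\widehat G_t-\bar G_t\|_F\le\tau/4$. Projection is nonexpansive, so each update satisfies
$$
\|\widehat m_{t+1}-\bar m\|_{\mu_b}^2-\|\widehat m_t-\bar m\|_{\mu_b}^2\le\frac{\|\widehat G_t\|_F^2-2\langle\widehat G_t,\bar G_t\rangle}{4B^2}\le-\frac{\tau^2}{8B^2}.
$$
The initial squared distance is at most $4B^2$. There are therefore at most $32B^4/\tau^2$ updates.

**Conditioning of the critic.** Write $z=\phi-\gamma\widehat m$ and $\Gamma=\mathbb E_{\mu_b}[zz^\top]$. Fix $\theta$ and put
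$$
f=\theta^\top\phi,\qquad g=\theta^\top z,\qquad D=\sup_{v\in\mathcal K}|\theta^\top v|+\epsilon_K\|\theta\|_2 .
$$
Then $|\theta^\top\widehat m|\le D$ everywhere. For $v=\mathbb E[w\phi]\in\mathcal K$, we have $\mathbb Ew^2\le C$, and so
$$
|\theta^\top v|=\big|\mathbb E[wg]+\gamma\,\mathbb E[w\,\theta^\top\widehat m]\big|\le\sqrt C\|g\|_{\mu_b}+\gamma D .
$$
Using $H\epsilon_K\le1/2$ and $\|\theta\|_2\le\|f\|_{\mu_b}$, we obtain
$$
D\le H\sqrt C\|g\|_{\mu_b}+\tfrac12\|f\|_{\mu_b},\qquad\|f\|_{\mu_b}\le\|g\|_{\mu_b}+\gamma D .
$$
Since $1+\gamma H=H$, both $\|f\|_{\mu_b}$ and $D$ are at most $2H\sqrt C\|g\|_{\mu_b}$. This holds for every $\theta$, so
$$
I\preceq\Sigma\preceq4CH^2\Gamma,\qquad\|\Gamma^{-1/2}\widehat m(s)\|_2\le2H\sqrt C .
$$
In particular,
$$
\operatorname{tr}(\Gamma^{-1}\Sigma)=\mathbb E\|\Gamma^{-1/2}(z+\gamma\widehat m)\|_2^2\le2d+8CH^2 .
$$

**Value error.** On the fitting sample, let
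$$
\widehat A=\frac1n\sum_iz(S_{i,0})\{\phi(S_{i,0})-\gamma Y_i\}^\top,\qquad\widehat\xi=\frac1n\sum_iz(S_{i,0})\,\widehat\delta^{(1)}_{V^\pi}(O_i).
$$
Given the critic, $\widehat A$ has mean $\Gamma-\gamma G_t^\top$, where $t$ is the stopping round and $\|G_t\|_F\le9\tau/8$.

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event that $\widehat A$ is within $\tau/2$ of this mean in Frobenius norm. Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$,
$$
\|\Gamma^{-1/2}\widehat A\,\Gamma^{-1/2}-I\|_{\mathrm{op}}\le8CH^2\tau=\frac1{4\sqrt d}.
$$
Thus $\widehat A$ is invertible, $\widehat\theta-\theta^*=\widehat A^{-1}\widehat\xi$, and
$$
\|\widehat V-V^\pi\|_{\mu_b}\le\|\Sigma^{1/2}\Gamma^{-1}\widehat\xi\|_2+H\sqrt{C/d}\,\|\Gamma^{-1/2}\widehat\xi\|_2 .
$$
Given the critic, $\widehat\xi$ has mean zero and covariance at most $\sigma_*^2\Gamma/n$. Squaring and taking expectations yields
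$$
\mathbb E\big[\|\widehat V-V^\pi\|_{\mu_b}^2\mathbf 1_{\mathcal E}\big]\le\frac{2\sigma_*^2}{n}(2d+8CH^2+CH^2)\le\frac{18\sigma_*^2(d+CH^2)}{n}.
$$
Finally, $\sigma_*^2\le\bar\rho\,\sup_s\mathbb E_\pi[\{R_0+\gamma V^\pi(S_1)\}^2\mid S_0=s]\le\bar\rho H^2R_{\max}^2$. ∎

## Appendix D. Proof of Proposition 4.1

By (A.4), $\delta_0^\alpha(s)=c_t\,\omega F(N_u(s))\psi(\zeta_u(s))$, where $0\le c_t\le\Delta$ does not depend on $u$. In particular, $|\delta_0^\alpha|\le1$.

Apply Lemma A.1 with $n=2$. Outside an event of probability $8^4e^{-p/32}$ for the pair $(S,\widetilde S)$, equation (4.1) gives $\mathbb E_u[\delta_0^\alpha(S)\delta_0^\alpha(\widetilde S)]=0$. On the exceptional event, the integrand of the loss is at most one in absolute value. This proves the bound on the loss, and (A.1) gives the bound on $\|V^\pi\|_{\mu_b}$. ∎
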